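# Polynomial-Time Constrained Reinforcement Learning under Partial Observability, without Filter Stability, Mixing or Informative Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning in constrained partially observable Markov decision processes (CPOMDPs), and in POMDPs generally, typically assume that the filter forgets, that the hidden chain mixes, or that observations identify the state. We show that for time-homogeneous models with finitely many actions and observations, an upper bound on the transition densities is enough. The state space may be continuous, and no smoothness is required. For a fixed density bound and fixed alphabets, our algorithm returns an exactly feasible, $\varepsilon$-optimal policy in time polynomial in $1/\varepsilon$ and the effective horizon. Its sample complexity is polynomial in the horizon and scales as $\varepsilon^{-2-\kappa}$ for any fixed $\kappa>0$. The main tool is an interpolation inequality: up to polynomial factors, random experiments of logarithmic length determine the long-horizon behavior of every policy. The inequality also holds for general observation spaces, under a condition weaker than both uniform filter stability and Doeblin mixing.

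## 1 Introduction

A robot with a coarse sensor moves through a continuous space and must keep its risk of collision within a budget. Such tasks are modeled by CPOMDPs. Their optimal policies can depend on the entire history. General-purpose learning methods need a number of episodes exponential in the horizon (Kearns et al., 1999), and in the worst case this is unavoidable (Krishnamurthy et al., 2016).

One way around the barrier is to assume that the distant past is irrelevant. Under filter stability, a window of recent actions and observations can serve as a state, called a *superstate* (Kara and Yüksel, 2022; Anjarlekar et al., 2025). Jordan and Kamgarpour (2026) learn the resulting model from one trajectory when all kernel entries are positive. Tan and Xu (2026) treat general state spaces under a Doeblin condition. Our starting point is the work of Zaccaria et al. (2026), who bring superstates to finite CPOMDPs. Given uniform filter stability and a value-estimation oracle, they bound the average suboptimality and constraint violation of a primal–dual method. They ask for extensions to continuous spaces and to weaker stability assumptions.

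A second way is to assume an informative sensor. This gives sample bounds polynomial in a condition number (Liu et al., 2022; Uehara et al., 2022; Chen et al., 2023) and quasi-polynomial algorithms (Golowich et al., 2022; for planning, Dobson et al., 2026).

Neither approach covers a continuous system with persistent hidden variables and a sensor that cannot resolve them. Three obstacles arise there. First, the model class is infinite-dimensional, so one cannot search a polynomial-size parameter grid as one could with a fixed number of states. Second, errors do not fade, and extrapolating from short windows can amplify them exponentially. Third, even an accurate model must be put in a form that allows efficient planning.

**Contributions.**

1. Assuming only bounded transition densities, we prove that windows of logarithmic length control all long futures and span all long pasts, with polynomial loss (Propositions 1 and 2).
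2. We build from data a CMDP of polynomial size that approximates the CPOMDP under every history-dependent policy (Proposition 3). This gives an oracle-free polynomial-time algorithm with an exactly feasible output and a nearly optimal dependence on accuracy (Theorem 1). To our knowledge, the result is new even without constraints.
3. We extend the extrapolation bound to general observation spaces. It suffices that posteriors lie, on average, within a constant distance of a finite-dimensional space (Theorem 2).

**Notation.** For a finite signed measure $x$, $\|x\|$ is the total mass of $|x|$. The words of length at most $L$ over an alphabet $\Sigma$ form the set $\Sigma^{\le L}$, and $\emptyset$ is the empty word. Seminorms may take the value $+\infty$, and inequalities between them hold pointwise.

## 2 CPOMDP

A CPOMDP is a tuple $\mathcal P=(\mathcal S,\mathcal A,\mathcal O,\mathbb K,r,c,\gamma,d,\nu)$. The state space $\mathcal S$ is standard Borel. The action set $\mathcal A$ and observation set $\mathcal O$ have finite sizes $A$ and $O$. The initial state has law $\nu$. At time $t=0,1,\dots$, the agent picks $a_t$, and the next state and the observation are drawn jointly as $(s_{t+1},o_t)\sim\mathbb K(\cdot\mid s_t,a_t)$. The kernel does not depend on $t$. The usual product form $\mathbb P(ds'\mid s,a)\,\mathbb O(o\mid s')$ is a special case.

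The reward and cost are known functions $r,c:\mathcal A\times\mathcal O\to[0,1]$. If the agent instead receives state-dependent rewards and costs, it can round each to a random bit with the same mean and append both bits to its observation. The learner can restart from $\nu$. It does not know $\mathcal S$, $\mathbb K$ or $\nu$.

**Histories and policies.** A history is a word $h$ over $\Sigma=\mathcal A\times\mathcal O$. Policies may be randomized and history-dependent. Let $\pi(h)$ be the product of the probabilities that $\pi$ assigns to the actions in $h$. Let $P(h)$ be the probability of the observations in $h$ when its actions are played. Under $\pi$, the history $h$ has probability $\pi(h)P(h)$.

**Objective.** For $f\in\{r,c\}$, put $V_f^\pi=\mathbb E_\pi\sum_{t\ge0}\gamma^t f(a_t,o_t)$, where $\gamma\in[0,1)$. We compete with
$$V^\star=\sup\{V_r^\pi:\ V_c^\pi\le d\}.$$

**Assumption 1 (Slater Condition).** Some policy $\tilde\pi$ satisfies $V_c^{\tilde\pi}\le d-\xi$ for a known $\xi\in(0,1]$.

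The policy $\tilde\pi$ need not be known.

## 3 Finite-window Extrapolation

Rather than discard the past beyond a window, we use the statistics of short windows to infer long-run behavior. For finite hidden Markov models, exact short-word probabilities determine the process (Blackwell and Koopmans, 1957). Standard finite-sample versions depend on a smallest singular value (Hsu et al., 2012). We need a version that allows infinitely many states and involves no such quantity.

### 3.1 Observable Operators

We use the formalism of Jaeger (2000) and Littman et al. (2001). Let $\mathcal X$ be the space of finite signed measures on $\mathcal S$, and define
$$W_{ao}x=\int \mathbb K(\cdot,o\mid s,a)\,x(ds),\qquad W_{\sigma_1\cdots\sigma_t}=W_{\sigma_t}\cdots W_{\sigma_1},\qquad x[y]=(W_yx)(\mathcal S).$$
Thus $P(h)=\nu[h]$ and $|x[y]|\le\|x\|$. For a seminorm $N$ on $\mathcal X$, let
$$(\mathcal TN)(x)=\max_a\sum_o N(W_{ao}x).$$
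This is again a seminorm. The map $\mathcal T$ is monotone, subadditive and positively homogeneous, and $\mathcal T\|\cdot\|\le\|\cdot\|$. Backward induction gives
$$(\mathcal T^tN)(x)=\max_\pi\sum_{|h|=t}\pi(h)\,N(W_hx),\tag{1}$$
and a deterministic policy attains the maximum.

Given a second seminorm $\varphi$ and $\lambda>0$, we use the $K$-functional of interpolation theory (Bergh and Löfström, 1976):
$$K_\lambda(x)=\inf_{x=e+z}\big\{\|e\|+\varphi(z)/\lambda\big\}.$$
It is a seminorm, nonincreasing in $\lambda$, and bounded by both $\|\cdot\|$ and $\varphi/\lambda$.

### 3.2 Extrapolating from Short Windows

**Assumption 2 (Bounded Transition Density).** There are a known $B\ge1$ and an unknown probability measure $\mu$ such that $\sum_o\mathbb K(\cdot,o\mid s,a)\le B\mu$ for all $s,a$.

The assumption holds in each of the following cases, whatever the sensor.

- *Finite models*, including all those of Zaccaria et al. (2026). Take $B=|\mathcal S|$.
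- *Nonlinear systems* $s'=f(s,a)+w$ confined to a bounded region, with $f$ measurable and $w$ of bounded density. Take $B$ to be the density bound times the volume.
- *Transition kernels of rank $n$.* Take $B=2n$, and let $\mu$ be the average of a 2-approximate barycentric spanner of the next-state laws.

It implies no forgetting. For example, two absorbing states with identical observations satisfy it with $B=2$.

**Proposition 1 (Interpolation Inequality).** *Let Assumption 2 hold, and fix $b\ge2O$ and $\theta\in(0,1)$. There is a constant $C_1=B^2\cdot C(A,O,b,\theta)$ such that, for every seminorm $\varphi$ with $\mathcal T\varphi\le b\varphi$, all $H\ge1$, $0\le t\le H$ and $\delta\in(0,1]$,*
$$\mathcal T^tK_1\le(2H)^{C_1}\,\delta^{-\theta}\,\big(\delta\|\cdot\|+\varphi\big).$$

The hypothesis alone gives only $\mathcal T^tK_1\le b^t\varphi$. The proposition replaces this exponential growth by polynomial growth. Its proof is in Appendix A.

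For the rest of the paper, fix $\theta\in(0,1)$, a horizon $H$ and a window length $L\ge1$. Set
$$\omega=\lceil(2AO)^{1/\theta}\rceil,\quad b=O\omega,\quad\delta=\omega^{-L},\quad M=|\Sigma^{\le L}|,\quad\Gamma=(2H)^{C_1}\delta^{-\theta}.$$
Then $M\le(2AO)^L\le\delta^{-\theta}$. To measure how well short histories represent $x$, define
$$R(x)=\min_{(\alpha_w)}\Big\{\Big\|x-\sum_{|w|\le L}\alpha_wW_w\nu\Big\|+\delta\sum_{|w|\le L}|\alpha_w|\Big\}.$$

**Proposition 2 (Short Windows Suffice).** *Under Assumption 2, the following hold for every policy $\pi$ and every $t\le H$.*

*(a) For every $x\in\mathcal X$,*
$$\sum_{|h|=t}\pi(h)\,|x[h]|\le2\Gamma\Big(\delta\|x\|+\max_{|y|\le L}|x[y]|\Big).$$

*(b)* $\ \sum_{|h|=t}\pi(h)\,R(W_h\nu)\le2\Gamma\delta$.

Part (a) says that a difference which is nearly invisible for $L$ steps stays nearly invisible for $H$ steps. Part (b) says that a typical belief after a long history is close to a signed combination of beliefs after short ones, with moderate coefficients. Both are proved in Appendix B.

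## 4 Algorithm

### 4.1 Estimation

Let $\ell=3L+2$, and let $\zeta\in(0,1)$ be the failure probability. We collect
$$N=\big\lceil M^2A^{2\ell}\delta^{-2}\log\big(2(2AO)^\ell/\zeta\big)\big\rceil$$
episodes of length $\ell$ with uniformly random actions. Let $\hat P(w)$ be $A^{|w|}$ times the fraction of episodes that begin with $w$. By Hoeffding's inequality and a union bound, the event
$$\mathcal E=\big\{|\hat P(w)-P(w)|\le\delta/M\ \text{ for all }|w|\le\ell\big\}$$
has probability at least $1-\zeta$.

### 4.2 Augmented Superstate CMDP

Our states pair a window $u$ with a quantized vector of bounded dimension. The vector stores whatever the system remembers from before the window.

**States.** A formal combination $v=\sum_w\alpha_w\langle w\rangle$ of words of length at most $2L+1$ represents the unknown measure $x_v=\sum_w\alpha_wW_w\nu$. Its computable *prediction vector* is
$$\hat q_v(y)=\sum_w\alpha_w\hat P(wy),\qquad|y|\le L+1.$$

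For $u\in\Sigma^{\le L+1}$, let $\mathcal W_u=\Sigma^{\le L}$ if $|u|=L+1$, and $\mathcal W_u=\{\emptyset\}$ otherwise. Build a list $\mathcal L_u$ by starting from $\{0\}$ and doing the following for each $w\in\mathcal W_u$ in turn.

1. Form all sums $g+s\langle wu\rangle$ with $g$ in the current list and $s\in\delta\mathbb Z\cap[-1,1]$.
2. Replace the list by a maximal subset of these sums whose prediction vectors are pairwise more than $6M\delta$ apart in the sup norm.

A *node* is a combination $v=\Lambda_vg$ together with its weight $\Lambda_v$. We require that $g$ belongs to some $\mathcal L_u$, that $\Lambda_v\in[1,1/\delta]$ is a power of two, and that $\|\hat q_v\|_\infty\le2$. We also include the root $v_0=\langle\emptyset\rangle$, with weight 1. On $\mathcal E$, every node satisfies
$$\|x_v\|\le M\Lambda_v,\qquad\max_{|y|\le L+1}|\hat q_v(y)-x_v[y]|\le\delta\Lambda_v\le1,\qquad\|\hat q_v\|_\infty\le2.\tag{2}$$

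**Transition dynamics.** Let $\hat p(\cdot\mid v,a)$ be a probability vector closest in $\ell_1$ to $(\hat q_v(ao))_{o\in\mathcal O}$. The *defect* of moving from $v$ to $v'$ on the letter $ao$ is
$$\Delta(v,ao,v')=\max_{|y|\le L}\big|\hat q_v(aoy)-\hat p(o\mid v,a)\hat q_{v'}(y)\big|+\delta\Lambda_v+\hat p(o\mid v,a)\,\delta\Lambda_{v'}.$$
We choose successors to minimize the worst-case accumulated defect:
$$\begin{aligned}J_H(v)&=|\hat q_v(\emptyset)-1|+\delta\Lambda_v,\\ J_t(v)&=\max_a\sum_o\min_{v'}\big\{\Delta(v,ao,v')+\hat p(o\mid v,a)J_{t+1}(v')\big\}.\end{aligned}\tag{3}$$
Let $\mathrm{next}_t(v,ao)$ be a minimizer.

The CMDP $\hat{\mathcal M}$ starts at $v_0$ and runs for $H$ steps. In state $(t,v)$, action $a$ produces $o\sim\hat p(\cdot\mid v,a)$, reward $\gamma^tr(a,o)$ and cost $\gamma^tc(a,o)$. The next state is $(t+1,\mathrm{next}_t(v,ao))$. We write $P_{\hat{\mathcal M}}(h)$ for the analogue of $P(h)$ in this model.

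**Algorithm 1: Augmented Superstate Learning**

1. **Input:** $\theta,H,L,\zeta$ and a threshold $\hat d$.
2. Collect $N$ random episodes and compute $\hat P$.
3. Build the nodes. Abort if a list exceeds $(5/\delta)^k$ elements, where $k=\lceil B^2\omega^2\rceil$.
4. Compute (3) and form $\hat{\mathcal M}$.
5. Solve the occupancy-measure linear program of $\hat{\mathcal M}$ with threshold $\hat d$ (Altman, 1999). Abort if it is infeasible. Otherwise obtain a Markov policy $\hat\pi(a\mid t,v)$.
6. **Output:** the controller that updates $v$ by $\mathrm{next}_t$ from the real observations and acts by $\hat\pi$. After time $H$ it acts arbitrarily.

**Remark.** Planning over a cover of beliefs is classical (Hsu et al., 2007). Keeping the coefficients of a learned linear representation bounded is also central to Liu and Moitra (2025), who rely on conditional sampling queries. Here Proposition 2 takes the place of such queries.

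## 5 Theoretical Guarantees

The learned model is accurate for all policies at once.

**Proposition 3 (Policy Transfer Gap).** *Under Assumption 2 and on $\mathcal E$, Step 3 does not abort. Moreover, for every history-dependent policy $\pi$,*
$$\sum_{|h|=H}\pi(h)\,\big|P(h)-P_{\hat{\mathcal M}}(h)\big|\le(2H)^{C_2}\,\delta^{1-6\theta},$$
*where $C_2=2C_1+18+3\log_2O$.*

**Theorem 1.** *For every $B,A,O$ and $\kappa>0$ there is a constant $C$, polynomial in $B$, with the following property. Let $\mathcal P$ satisfy Assumptions 1 and 2, and let $\varepsilon,\zeta\in(0,1)$. With the parameters of Appendix D, Algorithm 1 uses at most*
$$\Big(\frac2{1-\gamma}\Big)^{C}\,(\varepsilon\xi)^{-2-\kappa}\,\log\frac2\zeta$$
*interaction steps. Its running time is polynomial in $\big(2/((1-\gamma)\varepsilon\xi)\big)^{C}$, $\log(1/\zeta)$ and the bit length of its inputs. With probability at least $1-\zeta$, its output satisfies*
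$$V_c^{\hat\pi}\le d\qquad\text{and}\qquad V_r^{\hat\pi}\ge V^\star-\varepsilon.$$

The guarantee concerns a single output policy and has no error floor. Exploration is non-adaptive, so it is easily made safe in expectation when $\tilde\pi$ is known. In each episode, explore with probability $\xi(1-\gamma)$ and otherwise follow $\tilde\pi$. The mixture satisfies the constraint, and the expected number of episodes grows by the factor $1/(\xi(1-\gamma))$.

Several features of Theorem 1 are unavoidable.

- **Accuracy.** A two-armed bandit already requires order $\varepsilon^{-2}$ samples.
- **Exponential dependence on $B$.** A combination lock of length $n$ has $B=O(n)$ and requires $A^{\Omega(n)}$ episodes (Krishnamurthy et al., 2016). Bounds that assume informative sensors remain stronger in the number of states where they apply.
- **Time-homogeneity.** If the kernel may vary with time, two states implement a lock of any length.
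- **The horizon exponent, for short episodes.** Take a chain of $n$ states, each left with probability $4n/H$, whose rewarding action at the end is unknown. The end is reached within $H/2$ steps with probability at least $1/2$, but within $\ell$ steps with probability at most $(4e\ell/H)^n$. The exponent must therefore grow with $B$ for any learner restricted to episodes of logarithmic length.

Our second theorem drops both the density bound and the finiteness of $\mathcal O$. Call a POMDP *$(l,n,\rho)$-compressible* if some subspace $E\subset\mathcal X$ of dimension at most $n$ has the following property. For every prior and every policy, the posterior after $l$ steps is at expected distance at most $\rho$ from $E$. There are three basic examples.

- *Uniform filter stability*, with finite $\mathcal O$ and contraction factor $\chi<1$ on all priors. Let $E$ be spanned by one posterior for each window, and take $\rho=2\chi^l$.
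- *Doeblin mixing* $\mathbb P(\cdot\mid s,a)\ge\alpha\mu$, with finite $\mathcal O$ and a kernel of product form. Let $E$ be spanned by the measures that arise from $\mu$ after the last regeneration, and take $\rho=(1-\alpha)^l$.
- *Totally bounded one-step posteriors*, with any $\mathcal O$. Here $l=1$, and every $\rho>0$ is attainable.

A *probe* plays uniformly random actions and stops before each step with probability $1/2$.

**Theorem 2.** *Let two time-homogeneous POMDPs share a finite action set and a standard Borel observation space. Suppose both are $(l,n,\rho)$-compressible with $0<\rho<1/16$. Let $D$ be the $\|\cdot\|$-distance between their probe laws. Then, under any policy, their laws on histories of length $H$ are at distance at most*
$$(2H)^{C}D^{1-\vartheta},\qquad\text{where}\quad\vartheta=\frac{\log(4\beta)}{\log(\beta/(4\rho))}<1,\quad\beta=(2A)^l,$$
*and $C$ depends only on $l,n,\rho,A$.*

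This reduces learning to estimating the probe law. For finite $\mathcal O$, the empirical law of $N$ probes has expected error at most $\sum_t\min\{2^{-t},\sqrt{(AO)^t/N}\}$, which decays polynomially in $N$. Choosing a compressible model with a nearly closest probe law thus gives polynomial sample complexity. For general $\mathcal O$ and a finite class $\Theta$ of compressible models containing the truth, the minimum-distance estimate has expected error $O(\sqrt{\log|\Theta|/N})$ (Devroye and Lugosi, 2001). We claim no running-time bound in these two settings.

### 5.1 Proof Sketch

Think of $\varphi(x)$ as the short-term visibility of $x$, and sort vectors into geometric scales by the ratio $\varphi(x)/\|x\|$. Call a scale *good* if the dynamics sends each of its vectors to a much less visible vector plus a remainder of small norm.

Each bad scale supplies a vector that is far from all combinations of those supplied by much lower scales. Bounded densities allow only a bounded number of such vectors (Lemma 2). This is a quantitative form of F. Riesz's argument for compact operators.

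At a good scale we obtain an inequality of the type introduced by Doeblin and Fortet (1937). Iterating it $O(\log H)$ times makes the remainder so small that remainders merely add up over the whole horizon. Each bad scale costs one factor polynomial in $H$, while all good scales together cost $\delta^{-\theta}$ (Lemma 1). This proves Proposition 1.

For Proposition 3, part (a) of Proposition 2 shows that small defects imply an accurate model. Part (b) shows that following the true beliefs achieves small defects.

## 6 Conclusion & Future Work

In time-homogeneous CPOMDPs with fixed alphabets, a fixed bound on the transition densities suffices for learning in polynomial time at a nearly parametric rate. Forgetting, mixing and informative sensors are unnecessary for this conclusion.

Our exponents are large, and we do not propose Algorithm 1 as a practical method. We also rely on restarts. We leave open whether long adaptive episodes give a sample bound under Assumption 2 whose horizon exponent is independent of $B$, and whether Theorem 2 has a polynomial-time counterpart.

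## References

- Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall.
- Anjarlekar, A., Etesami, R., and Srikant, R. (2025). Scalable policy-based RL algorithms for POMDPs. arXiv:2510.06540.
- Bergh, J. and Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Blackwell, D. and Koopmans, L. (1957). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*
- Chen, F., Bai, Y., and Mei, S. (2023). Partially observable RL with B-stability. *ICLR*.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Dobson, O., Jog, V., and Shiu, C. H. M. (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- Doeblin, W. and Fortet, R. (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France*.
- Golowich, N., Moitra, A., and Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.
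- Hsu, D., Kakade, S., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*
- Hsu, D., Lee, W. S., and Rong, N. (2007). What makes some POMDP problems easy to approximate? *NeurIPS*.
- Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
- Jordan, P. and Kamgarpour, M. (2026). Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.
- Kara, A. and Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*.
- Kearns, M., Mansour, Y., and Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Krishnamurthy, A., Agarwal, A., and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Littman, M., Sutton, R., and Singh, S. (2001). Predictive representations of state. *NeurIPS*.
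- Liu, A. and Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Tan, K. and Xu, Z. (2026). From POMDP theory to deep RL with particle filters. arXiv:2610.27575.
- Uehara, M., Sekhari, A., Lee, J. D., Kallus, N., and Sun, W. (2022). Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*.
- Zaccaria, V., Jordan, P., Ni, T., Susto, G. A., and Kamgarpour, M. (2026). Finite-time guarantees for constrained reinforcement learning under partial observability. arXiv:2610.21548.

# Supplementary Material

## A Proof of Proposition 1

Let $\mathcal T\varphi\le b\varphi$ with $b\ge2$. Fix an integer $l\ge1$ and $\rho\in(0,1/2)$, and put
$$\mathcal U=\mathcal T^l,\quad\beta=b^l,\quad j=\lceil\log_2(11H)\rceil,\quad Q=(2\beta/\rho)^j,\quad\vartheta=\frac{\log(4\beta)}{\log(2\beta/\rho)}<1.$$
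Since $2^j\le22H\le(2H)^5$, we have $Q\le(2H)^{5\log_2(2\beta/\rho)}$.

A scale $\lambda\in\{Q^{-1},Q^{-2},\dots\}$ is *good* if
$$\mathcal UK_{\lambda/Q}\le\rho\|\cdot\|+\frac{\varphi}{Q\lambda},\tag{4}$$
and *bad* otherwise. The first lemma does not use Assumption 2.

**Lemma 1.** *If at most $m$ scales are bad, then for all $t\le H$ and $\delta\in(0,1]$,*
$$\mathcal T^tK_1\le Q^{m+2}\delta^{-\vartheta}\big(\delta\|\cdot\|+\varphi\big).$$

*Proof.* Write $g=2\beta/\rho$, $\eta=\rho^j\le1/(11H)$, and $|x|_\lambda=\|x\|+\varphi(x)/\lambda$. Note that $\eta Q=(2\beta)^j$.

*Step 1: iterating (4).* Let $\lambda$ be good, and suppose $\lambda/Q\le g\tau\le Q\lambda$. Given $x=e+z$, apply (4) to $e$ and the bound $K_{g\tau}\le\varphi/(g\tau)$ to $z$. Since $\varphi(e)\le\varphi(x)+\varphi(z)$,
$$\mathcal UK_{g\tau}(x)\le\rho\|e\|+\frac{\varphi(x)+\varphi(z)}{Q\lambda}+\frac{\beta\varphi(z)}{g\tau}\le\rho\Big(\|e\|+\frac{\varphi(z)}\tau\Big)+\frac{\varphi(x)}{Q\lambda}.$$
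Hence $\mathcal UK_{g\tau}\le\rho K_\tau+\varphi/(Q\lambda)$. Use this for $\tau=\lambda/g,\dots,\lambda/g^j$, together with $\mathcal U\varphi\le\beta\varphi$ and $\sum_{i<j}\rho^i\beta^{j-1-i}\le\beta^j$. We get
$$\mathcal U^jK_\lambda\le\eta\|\cdot\|+\frac{\beta^j\varphi}{Q\lambda}\le\eta\,|\cdot|_\lambda.\tag{5}$$

*Step 2: a recursion in time.* For any $\lambda>0$, define
$$F_s(\lambda)=\sup\{\mathcal U^{js}K_1(x):|x|_\lambda\le1\},\qquad F(\lambda)=\max_{0\le s\le H}F_s(\lambda).$$
These functions are nondecreasing in $\lambda$ and at most 1. Also $F_0(\lambda)\le\lambda$, because $K_1\le\varphi$.

Let $\lambda$ be good, let $|x|_\lambda\le1$, and let $\pi$ be any policy. By (1) and (5), for the words $u$ of length $lj$ there are decompositions $W_ux=e_u+z_u$ with
$$\sum_u\pi(u)\big(\|e_u\|+\varphi(z_u)/\lambda\big)\le2\eta.$$
We have $\|z_u\|\le\|W_ux\|+\|e_u\|$ and $\varphi(e_u)\le\varphi(W_ux)+\varphi(z_u)$. It follows that
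$$\sum_u\pi(u)|z_u|_\lambda\le1+2\eta,\qquad\sum_u\pi(u)|e_u|_{Q\lambda}\le2\eta+\frac{\beta^j}Q\le3\eta.$$
Applying (1) to the seminorm $\mathcal U^{js}K_1$ gives
$$F_{s+1}(\lambda)\le(1+2\eta)F_s(\lambda)+3\eta F_s(Q\lambda).$$
Since $(1+2\eta)^H\le2$, we conclude that
$$F(\lambda)\le2\big(\lambda+3H\eta F(Q\lambda)\big)\qquad\text{for every good }\lambda.\tag{6}$$

*Step 3: a recursion over scales.* Let $G_i=\max\{1,Q^iF(Q^{-i})\}$, so that $G_0=1$. Monotonicity of $F$ always gives $G_i\le QG_{i-1}$. If $Q^{-i}$ is good, (6) gives
$$G_i\le8H(2\beta)^jG_{i-1}\le(4\beta)^jG_{i-1}=Q^{\vartheta}G_{i-1}.$$
Therefore $F(Q^{-i})\le Q^mQ^{-i(1-\vartheta)}$. Choosing $i$ with $Q^{-i-1}<\delta\le Q^{-i}$ yields $F(\delta)\le Q^{m+1}\delta^{1-\vartheta}$.

Finally, $\mathcal TK_1(e+z)\le\|e\|+b\varphi(z)$, so $\mathcal TK_1\le bK_1$. Write $t=ljs+t'$ with $0\le t'<lj$. Then
$$\mathcal T^tK_1\le b^{t'}\,\mathcal U^{js}K_1\le Q\,F(\delta)\,|\cdot|_\delta,$$
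which proves the claim. ∎

Under Assumption 2, each $W_\sigma$ has a jointly measurable density $f_\sigma(s,s')\in[0,B]$ with respect to $\mu$, and $\int f_\sigma(s,s')\mu(ds')\le1$. Identify measures with their $\mu$-densities. Then
$$\|W_\sigma x\|_{L^2(\mu)}\le\sqrt B\,\|x\|,\qquad\|W_\sigma\|_{\mathrm{HS}}\le\sqrt B,\qquad\|\cdot\|\le\|\cdot\|_{L^2(\mu)},\tag{7}$$
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm on $L^2(\mu)$.

**Lemma 2.** *Let Assumption 2 hold, with $l=2$ and $b\ge2O$. Then at most $4AOn$ scales are bad, where $n=\lceil16B^2O^4/\rho^2\rceil$.*

*Proof.* At a bad scale $\lambda$, choose $x$ violating (4), normalized so that the right side of (4) equals $\rho$. Then $\|x\|\le1$ and $\varphi(x)\le\rho Q\lambda$. A deterministic policy allows $O^2$ words of length two. For one such word $u$, the vector $y=W_ux$ therefore satisfies
$$K_{\lambda/Q}(y)>\rho/O^2,\qquad\varphi(y)\le\beta\rho Q\lambda\le\rho Q^2\lambda.\tag{8}$$

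Suppose more than $4AOn$ scales $Q^{-i}$ are bad. Then $n$ of them share both the last letter $\sigma$ of $u$ and the residue of $i$ modulo 4. List them as $\lambda_1<\dots<\lambda_n$, so that $\lambda_{i+1}\ge Q^4\lambda_i$. By (7), their vectors have the form $y_i=W_\sigma v_i$ with $\|v_i\|_{L^2}^2\le B$.

Let $Y:\mathbb R^n\to L^2(\mu)$ have columns $y_i$ and singular values $s_1,\dots,s_n$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so $\sum_is_i\le B\sqrt n$.

Put $\tau=B/\sqrt n$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^n$. The vectors $(y_i,\tau\mathbf e_i)\in L^2(\mu)\oplus\mathbb R^n$ span a parallelepiped of volume
$$\prod_i(\tau^2+s_i^2)^{1/2}\le\prod_i(\tau+s_i)\le(2\tau)^n,$$
by the AM–GM inequality. This volume is the product of the distances from each vector to the span of its predecessors. Hence there are an index $i$ and coefficients $\alpha_p$ with
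$$\Big\|y_i-\sum_{p<i}\alpha_py_p\Big\|_{L^2}^2+\tau^2\Big(1+\sum_{p<i}\alpha_p^2\Big)\le4\tau^2.$$

Let $z=\sum_{p<i}\alpha_py_p$. Then $\|y_i-z\|\le2\tau\le\rho/(2O^2)$. Also $|\alpha_p|\le2$, so (8) gives
$$\varphi(z)\le2\rho Q^2\sum_{p<i}\lambda_p\le4\rho\lambda_i/Q^2.$$
Since $Q\ge4b^2\ge8O^2$,
$$K_{\lambda_i/Q}(y_i)\le\frac\rho{2O^2}+\frac{4\rho}Q\le\frac\rho{O^2}.$$
This contradicts (8). ∎

To prove Proposition 1, take $l=2$ and $\rho=(4b^2)^{-1/\theta}$, so that $\vartheta\le\theta$. Lemmas 1 and 2 give the inequality with exponent $5(4AOn+2)\log_2(2b^2/\rho)$. This is at most $B^2\cdot C(A,O,b,\theta)$. ∎

## B Proof of Proposition 2

**Proof of (a).** Let $\varphi(x)=\sup_y\omega^{-|y|}|x[y]|$. Then $\varphi(W_\sigma x)\le\omega\varphi(x)$, so $\mathcal T\varphi\le b\varphi$. The seminorm $|x[\emptyset]|$ is bounded by both $\|x\|$ and $\varphi(x)$, and hence by $K_1(x)$. Moreover,
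$$\varphi(x)\le\max_{|y|\le L}|x[y]|+\delta\|x\|.$$
The claim follows from (1) and Proposition 1.

**Proof of (b).** Let
$$\varphi(x)=\delta\inf\Big\{\sum_w|\alpha_w|\,\omega^{|w|}:\ x=\sum_w\alpha_wW_w\nu\Big\},$$
where the sums are finite and the infimum of the empty set is $+\infty$. Appending a letter to every word shows that $\mathcal T\varphi\le b\varphi$. Also $\varphi(\nu)\le\delta$.

Consider a decomposition $x=e+\sum_w\alpha_wW_w\nu$. Moving a term with $|w|>L$ into $e$ increases $\|e\|$ by at most $|\alpha_w|\le\delta|\alpha_w|\omega^{|w|}$. Therefore $R\le K_1$. Apply (1) and Proposition 1 at $x=\nu$. ∎

## C Proof of Proposition 3

We work on $\mathcal E$ throughout.

### C.1 The Lists

**Lemma 3.** *Every list has at most $(5/\delta)^k$ elements. Every combination $\sum_{w\in\mathcal W_u}\alpha_w\langle wu\rangle$ with $|\alpha_w|\le1$ has a prediction vector within $8M^2\delta$ of that of some element of $\mathcal L_u$.*

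*Proof.* There are at most $M$ rounds. In each, rounding the new coefficient costs at most $2\delta$, and thinning the list costs at most $6M\delta$. This proves the second claim.

For the first claim, let $|u|=L+1$. By (7) and the AM–GM inequality, the $k$ largest singular values of each $W_\sigma$ on $L^2(\mu)$ have product at most $(B/k)^{k/2}$. This product is submultiplicative under composition (Horn's inequality). The $k$-th singular value of a composition of $L$ such operators is thus at most $(B/k)^{L/2}$.

Use the first letter of $u$ to pass from $\mathcal X$ to $L^2(\mu)$. In operator norm on $\mathcal X$, the map $W_u$ is then within $\sqrt B(B/k)^{L/2}\le\delta$ of a map of rank at most $k$.

A list element represents $W_ux$ for some $x$ with $\|x\|\le M$, and its prediction vector has estimation error at most $\delta$. All these vectors therefore lie within $2M\delta$ of one subspace of dimension at most $k$. When $|u|\le L$ they lie on a line, so the same holds.

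The prediction vectors have norm at most $2M$. Their nearest points in the subspace are $2M\delta$-separated and have norm at most $4M$. The volumetric packing bound allows at most $(1+4/\delta)^k\le(5/\delta)^k$ such points. ∎

### C.2 Small Defects Imply Accuracy

For $|y|=H-t$, let $P_t(y\mid v)$ be the probability of the observations in $y$, given its actions, when $\hat{\mathcal M}$ starts at $(t,v)$. Put
$$E_t(v)=\max_\pi\sum_{|y|=H-t}\pi(y)\,\big|x_v[y]-P_t(y\mid v)\big|.$$
We prove by backward induction that
$$E_t(v)\le4\Gamma M\,J_t(v).\tag{9}$$

At $t=H$, (2) gives $E_H(v)=|x_v[\emptyset]-1|\le J_H(v)$.

For $t<H$, fix $a$ and $o$. Write $\hat p=\hat p(o\mid v,a)$, $v'=\mathrm{next}_t(v,ao)$ and $z=W_{ao}x_v-\hat p\,x_{v'}$. Then
$$x_v[aoy]-P_t(aoy\mid v)=z[y]+\hat p\,\big(x_{v'}[y]-P_{t+1}(y\mid v')\big).$$
By (2),
$$\max_{|y|\le L}|z[y]|\le\Delta(v,ao,v'),\qquad\delta\|z\|\le M\Delta(v,ao,v').$$
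Proposition 2(a) therefore bounds $\sum_y\pi(y)|z[y]|$ by $4\Gamma M\Delta(v,ao,v')$ for every continuation policy. Summing over $o$ and maximizing over $a$ proves (9).

### C.3 Small Defects Are Achievable

For a history $h$ with $P(h)>0$, let $q_h(y)=P(hy)/P(h)$. Let $v(h)$ be a node minimizing $\|\hat q_v-q_h\|_\infty+\delta\Lambda_v$, except that we set $v(\emptyset)=v_0$. Denote the value at $v(h)$ by $\mathrm{err}(h)$. Comparison with the root gives $\mathrm{err}(h)\le4$, and $\mathrm{err}(\emptyset)\le2\delta$.

**Lemma 4.** *For every policy $\pi$ and every $t\le H$,*
$$\sum_{|h|=t}\pi(h)P(h)\,\mathrm{err}(h)\le228\,OM^3\Gamma\delta.$$

*Proof.* The case $t=0$ is immediate. If $t\ge L+1$, write $h=h'u$ with $|u|=L+1$, and choose
$$W_{h'}\nu=e+\sum_{|w|\le L}\alpha_wW_w\nu\qquad\text{with}\qquad R_h:=\|e\|+\delta\|\alpha\|_1=R(W_{h'}\nu).$$
If $1\le t\le L$, take $h'=\emptyset$, $u=h$, $e=0$, $\alpha_\emptyset=1$ and $R_h=\delta$.

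Put $\tau=\delta+R_h/P(h)$. Let $\Lambda$ be the least power of two that is at least $\max\{1,\|\alpha\|_1/P(h)\}$. Then $\delta\Lambda\le2\tau$.

Apply Lemma 3 to the coefficients $\alpha_w/(\Lambda P(h))$, and multiply the resulting list element by $\Lambda$. Its prediction vector differs from $q_h$ by at most
$$8M^2\delta\Lambda+\delta\Lambda+\|e\|/P(h)\le19M^2\tau.$$
If $19M^2\tau\le1$, this combination is a node, and $\mathrm{err}(h)\le21M^2\tau$. Otherwise $\mathrm{err}(h)\le4\le76M^2\tau$. In both cases,
$$P(h)\,\mathrm{err}(h)\le76M^2\big(\delta P(h)+R_h\big).$$

For $t\ge L+1$, we have $\sum_u\pi(h'u)=O^{L+1}\pi(h')\le OM\pi(h')$. Proposition 2(b) then gives $\sum_h\pi(h)R_h\le2OM\Gamma\delta$. For $t\le L$, this sum equals $O^t\delta$ and obeys the same bound. Summing over $h$ proves the lemma. ∎

Fix $h$ of length $t<H$ with $P(h)>0$, and fix an action $a$. Write $p_o=q_h(ao)$ and $\hat p_o=\hat p(o\mid v(h),a)$. Since $\hat p$ is an $\ell_1$-projection onto the simplex,
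$$\sum_o|\hat p_o-p_o|\le2O\,\mathrm{err}(h).$$

In (3), try the successor $v(hao)$. When $p_o=0$, use the root instead and read the terms multiplied by $p_o$ as zero. The identity $q_h(aoy)=p_o\,q_{hao}(y)$ and (2) give
$$\Delta\big(v(h),ao,v(hao)\big)\le\mathrm{err}(h)+p_o\,\mathrm{err}(hao)+3|\hat p_o-p_o|.$$

By (2), every defect is at most 6 and $J_H\le4$. Hence $J_t\le10OH$ for all $t$. Replacing $\hat p_o$ by $p_o$ in (3) therefore yields
$$J_t(v(h))\le27O^2H\,\mathrm{err}(h)+\max_a\sum_op_o\big[\mathrm{err}(hao)+J_{t+1}(v(hao))\big].$$
At $|h|=H$ we have $J_H(v(h))\le\mathrm{err}(h)$.

The maximizing actions define a deterministic policy. Unrolling the recursion along this policy and applying Lemma 4 gives
$$J_0(v_0)\le28O^2H(H+1)\cdot228\,OM^3\Gamma\delta.$$

Since $x_{v_0}=\nu$, inequality (9) bounds the left side of Proposition 3 by $2^{16}O^3H^2M^4\Gamma^2\delta$. Substituting $M\le\delta^{-\theta}$ and the value of $\Gamma$ completes the proof. ∎

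## D Proof of Theorem 1

**Parameters.** Set
$$\theta=\frac{\min\{\kappa,1\}}{50},\qquad\varepsilon_1=\frac{\varepsilon\xi(1-\gamma)}4,\qquad\varepsilon_0=\frac{(1-\gamma)\varepsilon_1}2,$$
$$H=\Big\lceil\frac{\log(1/\varepsilon_0)}{1-\gamma}\Big\rceil,\qquad\hat d=d-\varepsilon_1.$$
Let $L\ge1$ be the least integer with $(2H)^{C_2}\delta^{1-6\theta}\le\varepsilon_0$.

Write $\hat V$ for values in $\hat{\mathcal M}$. On $\mathcal E$, Proposition 3 gives, for every $\pi$ and $f\in\{r,c\}$,
$$|V_f^\pi-\hat V_f^\pi|\le\frac{\varepsilon_0+\gamma^H}{1-\gamma}\le\varepsilon_1.\tag{10}$$

**Optimality.** Let $\pi$ be feasible in $\mathcal P$. Let $\pi'$ follow $\tilde\pi$ with probability $2\varepsilon_1/\xi\le1$ and $\pi$ otherwise. Then $V_c^{\pi'}\le d-2\varepsilon_1$, so $\hat V_c^{\pi'}\le\hat d$ by (10).

The occupancy measure of any history-dependent policy in $\hat{\mathcal M}$ satisfies the flow constraints. Conversely, every solution of those constraints is the occupancy measure of a Markov policy. The linear program is therefore feasible, and $\hat V_r^{\hat\pi}\ge\hat V_r^{\pi'}$. Using (10) twice,
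$$V_r^{\hat\pi}\ge V_r^\pi-\frac{2\varepsilon_1}{\xi(1-\gamma)}-2\varepsilon_1\ge V_r^\pi-\varepsilon.$$
Take the supremum over feasible $\pi$.

**Constraint.** As in the threshold tightening of Zaccaria et al. (2026), (10) gives $V_c^{\hat\pi}\le\hat d+\varepsilon_1=d$.

**Samples.** We have $M\le\delta^{-\theta}$, $A^L\le\delta^{-\theta}$ and $\ell=O(\log(1/\delta))$. The number of steps is therefore
$$N\ell\le C(A,O,\theta)\,\delta^{-2-9\theta}\log(2/\zeta).$$
Minimality of $L$ gives
$$1/\delta\le\omega\big((2H)^{C_2}/\varepsilon_0\big)^{1/(1-6\theta)},$$
and $(2+9\theta)/(1-6\theta)\le2+42\theta$.

The power of $H$ contributes a power of $\log(1/(\varepsilon\xi))$. By the inequality $(\log x)^p\le(p/\theta)^px^\theta$ for $x\ge1$, it is absorbed by one further factor $(\varepsilon\xi)^{-\theta}$. Since $43\theta\le\kappa$, the stated bound follows with $C$ polynomial in $B$.

**Time.** The number of nodes is at most
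$$1+(2AO)^{L+1}(5/\delta)^k\big(1+\log_2(1/\delta)\big).$$
Building the lists, evaluating (3) and solving the linear program take time polynomial in this number, $H$, $N$ and the input length. All quantities involved are rationals of polynomial bit length. Enlarging $C$ finishes the proof. ∎

## E Proof of Theorem 2

**Finite observation sets.** Work on the disjoint union of the two state spaces. Let $E$ be the direct sum of the two subspaces, so that $\dim E\le2n$. Compressibility and the Jordan decomposition give
$$\mathcal T^l\,\mathrm{dist}(\cdot,E)\le\rho\|\cdot\|.$$

Let $\varphi(x)=\sum_y(2A)^{-|y|}|x[y]|$. Then $\mathcal T\varphi\le2A\varphi$ and $|x[\emptyset]|\le K_1(x)$. We use the setup of Appendix A with $b=2A$ and with $8\rho$ in place of $\rho$. This gives the value of $\vartheta$ stated in the theorem.

Take a $\rho$-net of the unit ball of $E$ with at most $(3/\rho)^{2n}$ points. For a net point $f$, the function $\lambda\mapsto K_\lambda(f)$ is monotone with values in $[0,1]$. It therefore drops by more than $\rho$ across $[\lambda/Q,Q^2\lambda]$ for at most $3/\rho$ scales $\lambda$.

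Discard these scales for all net points. At most $m=(3/\rho)^{2n+1}$ scales are discarded. Each $K_\lambda$ is 1-Lipschitz, so at every remaining scale
$$K_{\lambda/Q}(f)\le K_{Q^2\lambda}(f)+3\rho\|f\|\qquad\text{for all }f\in E.$$

For an arbitrary $x$, let $f$ be a nearest point of $E$, so that $\|f\|\le2\|x\|$. Then
$$K_{\lambda/Q}(x)\le2\,\mathrm{dist}(x,E)+6\rho\|x\|+\frac{\varphi(x)}{Q^2\lambda}.$$
Applying $\mathcal U$ and using $\beta\le Q$ gives $\mathcal UK_{\lambda/Q}\le8\rho\|\cdot\|+\varphi/(Q\lambda)$. Every remaining scale is thus good.

Now let $x$ be the difference of the two initial laws. Then $\|x\|=2$ and $\varphi(x)=2D$. Lemma 1 with $\delta=D/2$ bounds the distance between the history laws by $6Q^{m+2}D^{1-\vartheta}$. If $D=0$, let $\delta\downarrow0$ instead. No constant depends on $O$.

**General observation spaces.** Quantize $\mathcal O$ by refining finite partitions that generate its $\sigma$-algebra. Quantization does not increase $D$. It also preserves compressibility: a coarse posterior is a conditional expectation of fine posteriors, and $\mathrm{dist}(\cdot,E)$ is convex. The bound therefore holds for every quantization.

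It suffices to consider a deterministic policy and a single event. Let $\bar P$ be the sum of the two $H$-step history laws under uniform actions. The event and each of the $H$ decision rules can be approximated in $\bar P$-measure by ones that depend only on quantized observations. In either model, the history law of any policy is at most $A^H\bar P$. The corresponding event probabilities thus converge, and the bound passes to the limit. ∎
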